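# Instance-dependent limits of policy optimization in tabular reinforcement learning, at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how good a policy can be learned from sampled transitions of a given discounted Markov decision process (MDP). Existing instance-dependent bounds consist of a variance term and a remainder, and are sharp only once the sample size is large relative to the horizon. We give a characterization with no remainder and no condition on the sample size. Up to logarithmic factors that do not involve the horizon, the local minimax regret at every state of every MDP is the gap between two robust values, computed over Hellinger balls. Our local neighborhoods offer two nearby copies of each action. An empirical-likelihood planner attains this limit and certifies its own policy from the same data. We then turn to unbounded rewards and values. We prove the conjecture of Pananjady and Wainwright that the median-of-means estimator obeys a span-free instance-dependent bound, and extend it from policy evaluation to policy optimization. Finally, we determine the minimax regret under a variance constraint. It exceeds the error of value estimation exactly when the sample size is below the horizon, up to a logarithm.

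## 1 Introduction

Markov decision processes model sequential decisions in scheduling, inventory control, robotics and game playing. Their dynamics are often known only through samples, from which a policy must be chosen. The worst-case cost of doing so is well understood, but it says little about the particular problem that a practitioner faces.

Pananjady and Wainwright [PW21] developed an instance-dependent theory for evaluating a fixed policy. Suppose that there are $D$ states, with $N$ samples from each, and let $H=1/(1-\gamma)$ be the effective horizon. For noiseless rewards and $N\gtrsim H^2\log D$, they bounded the $\ell_\infty$-error of the plug-in estimator by a multiple of
$$
\sqrt{\frac{\log D}{N}}\;\big\|(\mathbf I-\gamma \mathbf P)^{-1}\sigma\big\|_\infty+\frac{H\log D}{N}\,\|V^*\|_{\rm span}. \tag{1}
$$
Here $\sigma$ is the one-step standard deviation of the value function $V^*$. They asked whether the sample size condition can be weakened, and whether such bounds are sharp near every instance. They also conjectured that their median-of-means estimator achieves the first term of (1) without the second.

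We answer these questions for the problem that motivates policy evaluation, namely that of finding a good policy. An expansion like (1) loses its content when the horizon is long relative to the sample size, so we identify the quantity that such expansions approximate.

**Related work:** The minimax rate for policy optimization with a generative model was established over successively wider ranges of sample sizes [AMK13, AKY20, LWCC20, ZC24]. There are refinements in terms of the span [ZC25] and of offline coverage [LSC+24]. Li et al. [LWCC20] also weakened the sample size condition for plug-in evaluation to $N\gtrsim H$, up to logarithms.

Local lower bounds for *estimating values* were proved by Khamaru et al. [KPR+21, KXWJ21], with data-dependent bounds in [KXWJ22]. These match only beyond an instance-dependent sample size. For *learning policies*, gap-dependent bounds appear in [ZKB19, AP21]. Closest to our aim, Yin and Wang [YW21] gave a variance-weighted bound for finite-horizon pessimistic planning, with a higher-order remainder, along with a local lower bound. Xiao et al. [XWL+21] showed that even for bandits, no procedure is optimal at each single instance, so some neighborhood is needed.

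Our planner solves a robust MDP [Iye05, NE05] with likelihood-based ambiguity sets. Such rules are known to be optimal in a large-deviation limit [VEK21, LKS25]. Petrik and Russel [PR19] proposed, in a Bayesian setting, using ambiguity sets that are too small to be confidence regions. The use of Hellinger moduli to describe minimax risk goes back to Donoho and Liu [DL91]. Medians and quantiles of means have also been used in offline and online reinforcement learning [ZWQ+23, CR26].

To handle the reuse of data, we freeze one coordinate of the Bellman equation, as in the absorbing construction of Agarwal et al. [AKY20]. That construction is usually combined with a net whose size depends on $H$ and $N$. Zurek and Chen [ZC26] recently removed this dependence. Our Lemma 1 is in the same spirit, and we do not claim the resulting worst-case rates as new.

**Contributions:** Theorem 1 shows that the learned policy is worth at least a computable certificate, which is in turn at least the Hellinger-robust value of the true MDP. Theorem 2 is a converse that applies to any two MDPs that are close at each state-action pair. Together they determine the local minimax regret up to logarithmic factors (Corollary 1). To our knowledge, this is the first such characterization that holds for all instances, initial states, discount factors and sample sizes.

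Theorem 3 proves the median-of-means conjecture and extends it to control, and Corollary 2 shows that the extension is locally sharp. With Theorem 4, it also gives the minimax regret over MDPs with $\|\sigma\|_\infty\le\vartheta$. Ignoring logarithms, this is
$$
\frac{H\vartheta}{\sqrt N}\Big(1+\frac HN\Big),
$$
whereas the error of value estimation is $H\vartheta/\sqrt N$.

A simple example shows what an expansion can miss. Consider a controlled walk on $\{0,\dots,n\}$ that is known to move by $\pm1$ until it is absorbed at an endpoint. The only reward is $-1$, received on reaching $0$. Suppose that each interior state has some action that moves up with probability at least $3/4$. Theorem 1 then certifies a value of at least $-2^{-x}$ at each state $x$, from logarithmically many samples per pair and for every $\gamma$. The second term of (1) diverges as $\gamma\to1$.

**Notation:** We use $c,c'$ for universal positive constants whose values may vary. The order $\preceq$, absolute values, products and square roots of vectors are entrywise. We write $\|v\|_{\rm span}=\max v-\min v$. The Hellinger metric $h$ is defined by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

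## 2 Background and problem formulation

### 2.1 Decision processes and value functions

An MDP has a set $\mathcal X$ of $D$ states and a set $\mathcal I$ of $d$ state-action pairs $i=(x,a)$. Each pair has a law $P_i$ for the reward and next state $(R,X)$, with $R$ integrable. Fix $\gamma\in(0,1)$, and define
$$
T_i(V)=\mathbb E_{P_i}[R+\gamma V(X)]\qquad\text{for }V\in\mathbb R^D .
$$
The optimal value function solves $V^*(x)=\max_aT_{x,a}(V^*)$. We write $V^*_P$ when the MDP must be specified.

A policy $\pi$ is a map from states to actions, and $\pi^*$ denotes an optimal one. We write $V^\pi$ for the value of $\pi$ and $\mathbf P^\pi$ for its transition matrix, and set $\mathbf G^\pi=(\mathbf I-\gamma\mathbf P^\pi)^{-1}$. For $u\in\mathbb R^{\mathcal I}$, let $u^\pi(x)=u_{x,\pi(x)}$. The *regret* of $\pi$ is
$$
V^*-V^\pi=\mathbf G^\pi g^\pi,\qquad\text{where } g_{x,a}=V^*(x)-T_{x,a}(V^*)\ge0 .
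$$
Let $\mathrm{sd}_i(V)$ be the standard deviation of $V(X)$ under $P_i$, and let $\sigma_i$ be that of $R+\gamma V^*(X)$. An MDP with one action per state is a Markov reward process (MRP).

### 2.2 Observation model

For each pair $i$, we observe $N_i\ge1$ draws $(R_{i,k},X_{i,k})$ from $P_i$. All draws are independent, and the numbers $N_i$ are fixed but arbitrary. The usual generative model is the case $N_i=N$. A *procedure* is a possibly randomized map from the data to a policy.

In Sections 3.1 and 3.2, the learner knows a compact set $\mathcal S_i\subset\mathbb R\times\mathcal X$ that supports $P_i$. The choice $[0,1]\times\mathcal X$ expresses bounded rewards. Smaller sets express known rewards or a known transition graph. Section 3.3 assumes only finite variances.

## 3 Main results

### 3.1 Guarantees for the empirical-likelihood planner

For $t>0$, let $\mathcal B_i(t)$ be the set of laws $Q$ on $\mathcal S_i$ with $h^2(Q,P_i)\le t/N_i$. This set is weakly compact. Define the *lower and upper local values* by the contractive equations
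$$
V_t^-(x)=\max_a\min_{Q\in\mathcal B_{x,a}(t)}\mathbb E_Q[R+\gamma V_t^-(X)],\qquad
V_t^+(x)=\max_a\max_{Q\in\mathcal B_{x,a}(t)}\mathbb E_Q[R+\gamma V_t^+(X)]. \tag{2}
$$
The optimizing laws in (2) form MDPs $P^-$ and $P^+$, whose optimal values are $V_t^-$ and $V_t^+$. The *width* of the instance is
$$
W_t=V^+_t-V^-_t .
$$
It depends on $t$ and the sample sizes only through the ratios $t/N_i$.

To define the planner, let $y_i(V)=\min_{(r,x)\in\mathcal S_i}\{r+\gamma V(x)\}$, and set
$$
\widehat L_i(V)=\sup_{\lambda\le y_i(V)}\Big\{\lambda+e^{-t/N_i}\prod_{k=1}^{N_i}\big(R_{i,k}+\gamma V(X_{i,k})-\lambda\big)^{1/N_i}\Big\}. \tag{3}
$$
This one-dimensional concave program is the familiar dual form of an empirical-likelihood lower confidence bound [NE05, HT10]. The map $\widehat L_i$ is monotone and satisfies $\widehat L_i(V+z\mathbf 1)=\widehat L_i(V)+\gamma z$. It is therefore $\gamma$-Lipschitz in the $\ell_\infty$-norm. Value iteration converges to the unique solution of $\widehat V(x)=\max_a\widehat L_{x,a}(\widehat V)$, and we let $\widehat\pi$ be any policy that attains the maxima.

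**Theorem 1.** *Let $\delta\in(0,1)$ and $t=\log(2d/\delta)$. For every MDP, every discount factor and all sample sizes, we have*
$$
V^{\widehat\pi}\;\succeq\;\widehat V\;\succeq\;V^-_t \tag{4}
$$
*with probability at least $1-\delta$.*

The first inequality is a certificate that can be read from the data, although the same data were used to select $\widehat\pi$. It does not come from a confidence region for $P_i$. When $N_i\ll D$, the empirical law may be nearly singular with respect to the true one.

The second inequality bounds the regret by the deterministic quantity $V^*-V_t^-$. Several familiar rates are upper bounds on this one quantity.

**Proposition 1.** *Suppose that $\mathcal S_i\subseteq[0,1]\times\mathcal X$ for all $i$. Let $\kappa_i=t/N_i$ and $b=1+\|V^*\|_{\rm span}$.*

*(a) We have $V^*-V_t^-\preceq cH\sqrt{\mathbf G^{\pi^*}\kappa^{\pi^*}}$.*

*(b) If $N_i=N$, then $\|V^*-V_t^-\|_\infty\le cH\sqrt{bt/N}$.*

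*(c) If $N_i=N\ge100Ht$, then*
$$
\|V^*-V_t^-\|_\infty\le c\Big\{\sqrt{t/N}\,\|\mathbf G^{\pi^*}\sigma^{\pi^*}\|_\infty+Hbt/N\Big\}.
$$

Part (a) gives the worst-case rate $\sqrt{H^3t/N}$. It involves only the pairs visited by $\pi^*$, as in the offline theory [LSC+24]. Part (b) is the span-dependent rate, obtained without knowing the span [ZC25]. Part (c) is the analogue of (1) for a learned policy. Each of these can be loose, as the example in the introduction shows.

### 3.2 Is the planner locally optimal?

A lower bound on regret needs decisions that can be made wrongly: an MRP has zero regret, however noisy it is. We therefore measure local difficulty after offering each action twice. A *doubled* MDP has pairs $\mathcal I\times\{1,2\}$. Both copies of $i=(x,a)$ are available at state $x$, and each is sampled $N_i$ times. Making exact copies changes neither $V^*$ nor $W_t$. Throughout, let
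$$
J=\lceil4\log(2d)\rceil .
$$

**Theorem 2.** *Let $P^+$ and $P^-$ be any two MDPs on $\mathcal I$ such that $h^2(P_i^+,P_i^-)\le1/(16N_i)$ for all $i$. For every state $x$ and every procedure, there is a doubled MDP $Q$, in which each copy of $i$ has law $P_i^+$ or $P_i^-$, such that*
$$
\mathbb P_Q\Big\{V_Q^*(x)-V_Q^{\widehat\pi}(x)\ge\frac{V^*_{P^+}(x)-V^*_{P^-}(x)}{J}\Big\}\ge\frac1{2J}. \tag{5}
$$

The hypothesis constrains each pair separately. The pooled data will typically distinguish $P^+$ from $P^-$ with ease, so Le Cam's two-point method does not apply. Assouad's method needs a loss that is bounded below by a sum over pairs, and at long horizons the value can be far from additive. Our proof instead moves from $P^+$ to $P^-$ in $J$ random steps, and shows that the learner must lose the value of one step.

Let $\mathfrak M(P)$ be the set of doubled MDPs in which both copies of each pair $i$ have laws in $\mathcal B_i(1/64)$. No action of such an MDP can be reliably distinguished from the corresponding action of $P$ using its own samples. The local minimax regret at level $\delta$ is
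$$
\mathcal R_\delta(P,x)=\inf\Big\{w:\ \text{some procedure has }\sup_{Q\in\mathfrak M(P)}\mathbb P_Q\big\{V^*_Q(x)-V_Q^{\widehat\pi}(x)>w\big\}\le\delta\Big\}.
$$
The procedures in this definition may depend on $P$.

**Corollary 1.** *For every MDP $P$, state $x$, discount factor and choice of sample sizes, and every $\delta<1/(2J)$, we have*
$$
\frac1J\,W_{1/64}(x)\;\le\;\mathcal R_\delta(P,x)\;\le\;W_{2\log(4d/\delta)}(x). \tag{6}
$$
*The planner of Theorem 1 attains the upper bound at all states simultaneously, without knowing $P$.*

The two sides of (6) differ by a factor $O(\log(d/\delta))$ in the sample sizes and by the factor $J$. Neither involves the horizon, the span, the action gaps or a mixing time.

Theorem 2 also applies with $P^+=P$. Thus the one-sided quantity in Theorem 1 is itself unavoidable on a doubled neighbor of $P$, up to the same factors.

### 3.3 Removing the span via the median-of-means method

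The width accounts for unobserved transitions to the worst point of $\mathcal S_i$. This is a source of the span term in Proposition 1(c), and it is costly when the values are widely spread. We now ask what can be achieved in terms of variances alone, with no bound on the rewards or the values.

Let $N_i=N$, and set
$$
K=\lceil8\log(4d/\delta)\rceil,\qquad m=\lfloor N/K\rfloor,\qquad\varepsilon=3/\sqrt m .
$$
We assume $N\ge K$, so that $\varepsilon\asymp\sqrt{\log(4d/\delta)/N}$. Form $K$ disjoint blocks of $m$ samples for each pair. Let $\widehat M_i(V)$ be the median, taken as the $\lfloor K/2\rfloor$-th largest, of the block averages of $R+\gamma V(X)$. As observed in [PW21], such a map is $\gamma$-Lipschitz. Let $\widetilde V$ solve $\widetilde V(x)=\max_a\widehat M_{x,a}(\widetilde V)$, and let $\widetilde\pi$ attain the maxima.

Our complexity measure is the gain in optimal value when each reward is raised by $s\sigma_i$:
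$$
\Gamma(s)=\max_{\pi}\max_x\ \big[\mathbf G^\pi(s\sigma^\pi-g^\pi)\big](x). \tag{7}
$$
A policy contributes to $\Gamma(s)$ only if its accumulated bonus covers its regret.

**Theorem 3.** *For every MDP with finite reward variances, the following statements hold with probability at least $1-\delta$.*

*(a) If $N\ge109HK$, then*
$$
\|\widetilde V-V^*\|_\infty\le\tfrac12\Gamma(16\varepsilon)\qquad\text{and}\qquad\|V^*-V^{\widetilde\pi}\|_\infty\le\Gamma(16\varepsilon). \tag{8}
$$

*(b) For every $N\ge K$, with $\vartheta=\|\sigma\|_\infty$,*
$$
\|\widetilde V-V^*\|_\infty\le H\vartheta\varepsilon\qquad\text{and}\qquad\|V^*-V^{\widetilde\pi}\|_\infty\le4H\vartheta\varepsilon\,(1+3H\varepsilon^2). \tag{9}
$$

For an MRP, part (a) reads
$$
\|\widetilde V-V^*\|_\infty\le8\varepsilon\,\|(\mathbf I-\gamma\mathbf P)^{-1}\sigma\|_\infty. \tag{10}
$$
The estimator of [PW21] averages $\rho_i$-sub-Gaussian rewards, and takes the median only of the transition term. Our proof also covers that estimator, with $\sigma_i$ replaced by $\rho_i+\gamma\,\mathrm{sd}_i(V^*)$. This proves their conjecture for $N\gtrsim H\log(D/\delta)$.

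If the mean rewards are bounded in absolute value by $r_{\max}$ and the reward noise has scale $\varrho$, then
$$
\Gamma(s)\le s\big(H\varrho+\sqrt6\,H^{3/2}r_{\max}\big). \tag{11}
$$
This matches their lower bound for that class [PW21, Theorem 2(b)], which also assumes $N\gtrsim H\log D$.

Some condition of order $N\gtrsim H$ is needed for (10). Take $\gamma\ge1/2$ and a state with reward $1$ that is left with probability $1/N$ for an absorbing state with reward $0$. Its value is at most $2N$, and the right side of (10) is $O(N\sqrt K)$. With probability at least $1/4$ no exit is observed, and the estimate is then $H$.

The functional $\Gamma$ is also locally sharp. Let $P_i^+$ be obtained from $P_i$ by adding to the reward an independent bonus, equal to $4\sqrt N\sigma_i$ with probability $1/(16N)$ and to zero otherwise. This at most doubles the variance of $R+\gamma V^*(X)$.

**Corollary 2.** *Let $\delta<1/(2J)$, define $K$ and $\varepsilon$ using $2d$ pairs, and suppose that $N\ge109HK$. Consider the doubled MDPs in which each copy of $i$ has law $P_i$ or $P_i^+$. Their minimax $\ell_\infty$-regret at level $\delta$ lies between $J^{-1}\Gamma\big(1/(4\sqrt N)\big)$ and $2\Gamma(48\varepsilon)$.*

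For evaluation, the functional $\|(\mathbf I-\gamma\mathbf P)^{-1}\sigma\|_\infty$ can be improved, because errors at different states partly cancel [KPR+21]. Corollary 2 shows that it is the right functional for control, since losses from wrong decisions do not cancel.

It remains to understand the factor $1+3H\varepsilon^2$ in (9), which is absent from the bound for value estimation. It cannot be removed.

**Theorem 4.** *Let $\gamma\ge1/2$, $D\ge5$, $\delta\le1/100$, $\vartheta>0$ and $N\ge\log(D/\delta)$. For every procedure, there is an MDP with $D$ states, at most two actions per state and $\|\sigma\|_\infty\le\vartheta$, on which*
$$
\|V^*-V^{\widehat\pi}\|_\infty\ge cH\vartheta\sqrt{\frac{\log(D/\delta)}N}\Big(1+\frac{H\log(D/\delta)}N\Big)
$$
*with probability greater than $\delta$.*

This matches (9) up to a constant whenever $d$ is polynomial in $D/\delta$.

## 4 Proofs

We repeatedly use the following comparison principle. If $F$ is a monotone contraction and $v\preceq F(v)$, then $v$ lies below the fixed point of $F$. We also need two lemmas. The first transfers a tail bound from fixed vectors to the fitted vector without loss.

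**Lemma 1.** *Let $\{\widehat T_i\}_{i\in\mathcal I}$ be independent random functions from $\mathbb R^D$ to $\mathbb R$, each $\gamma$-Lipschitz in the $\ell_\infty$-norm. Let $\bar V$ solve $\bar V(x)=\max_a\widehat T_{x,a}(\bar V)$. Fix $i$ and a deterministic continuous function $u$. If $\mathbb P\{\widehat T_i(V)>u(V)\}\le\alpha$ for every fixed $V$, then*
$$
\mathbb P\{\widehat T_i(\bar V)>u(\bar V)\}\le\alpha .
$$
*The same holds with $<$ in place of $>$ in both events.*

*Proof.* Condition on $\{\widehat T_j\}_{j\ne i}$. For $z\in\mathbb R$, let $V_z$ be the fixed point obtained on replacing $\widehat T_i$ by the constant $z$. This curve is deterministic given the conditioning. It satisfies
$$
\|V_z-V_{z'}\|_\infty\le\max\{|z-z'|,\ \gamma\|V_z-V_{z'}\|_\infty\},
$$
so it is $1$-Lipschitz. Hence $z\mapsto\widehat T_i(V_z)-z$ is strictly decreasing. Its zero is $\bar z=\widehat T_i(\bar V)$, because $V_{\bar z}=\bar V$.

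The event of interest is $\{\bar z\in O\}$, where $O=\{z:z>u(V_z)\}$ is a deterministic open set. For $z\in O$, we have
$$
\mathbb P\{\bar z\ge z\}=\mathbb P\{\widehat T_i(V_z)\ge z\}\le\mathbb P\{\widehat T_i(V_z)>u(V_z)\}\le\alpha .
$$
If $O$ is nonempty, letting $z$ decrease to $\inf O$ within $O$ gives $\mathbb P\{\bar z\in O\}\le\alpha$. The other direction is symmetric. ∎

The second lemma is a form of the standard total variance bound [AMK13].

**Lemma 2.** *Let $\mathbf P$ be a stochastic matrix, let $\mathbf G=(\mathbf I-\gamma\mathbf P)^{-1}$, and suppose that $v=\gamma\mathbf Pv+\beta$. Let $\mathrm{sd}(v)$ be the vector of standard deviations of $v$ under the rows of $\mathbf P$. Then for all $w\succeq0$,*
$$
\mathbf G\big(\sqrt w\,\gamma\,\mathrm{sd}(v)\big)\preceq\sqrt{\mathbf Gw}\,\sqrt{2\|v\|_\infty\,\mathbf G|\beta|}.
$$

*Proof.* We have $\gamma^2\mathrm{sd}(v)^2=\gamma^2\mathbf Pv^2-(v-\beta)^2\preceq-(\mathbf I-\gamma\mathbf P)v^2+2\|v\|_\infty|\beta|$. Multiply by the nonnegative matrix $\mathbf G$, drop the term $-v^2$, and apply the Cauchy–Schwarz inequality in each row. ∎

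### 4.1 Proof of Theorem 1

Write $T_i^-(V)=\min_{Q\in\mathcal B_i(t)}\mathbb E_Q[R+\gamma V(X)]$. We need the following bounds for a fixed vector.

**Lemma 3.** *For each pair $i$ and each fixed $V$,*
$$
\text{(a)}\ \ \mathbb P\{\widehat L_i(V)>T_i(V)\}\le e^{-t},\qquad\qquad\text{(b)}\ \ \mathbb P\{\widehat L_i(V)<T_i^-(V)\}\le e^{-t}.
$$

By part (a), Lemma 1 and a union bound, we have $\widehat L_i(\widehat V)\le T_i(\widehat V)$ for all $i$ with probability at least $1-\delta/2$. On this event $\widehat V(x)\le T_{x,\widehat\pi(x)}(\widehat V)$ for all $x$, so comparison gives $\widehat V\preceq V^{\widehat\pi}$.

Next apply part (b) to the deterministic vector $V_t^-$. With probability at least $1-\delta/2$, we have $V_t^-(x)\le\max_a\widehat L_{x,a}(V_t^-)$ for all $x$. Comparison gives $V^-_t\preceq\widehat V$. ∎

#### 4.1.1 Proof of Lemma 3

Write $N=N_i$, $Z=R+\gamma V(X)-y_i(V)\ge0$ and $\widehat\ell=\widehat L_i(V)-y_i(V)\ge0$. For any $\mu>0$, the substitution $p=\mu/(\mu+y_i(V)-\lambda)$ in (3) shows that
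$$
\widehat\ell>\mu\quad\Longleftrightarrow\quad\prod_{k=1}^N\big(1-p+pZ_k/\mu\big)>e^t\ \text{ for some }p\in(0,1]. \tag{12}
$$

**Proof of part (a):** If $\mathbb EZ=0$, then $\widehat\ell=0$ almost surely. Otherwise take $\mu=\mathbb EZ$ and $E_k=Z_k/\mu$. We must show that optimizing over $p$ in (12) costs nothing. This was conjectured by Wang and Zhao [WZ03] and proved by Ming, Shen and Wang [MSW26] using symmetric polynomials. We include the argument for completeness.

Let $A_j$ be the average of $\prod_{k\in S}E_k$ over all sets $S$ of size $j$, with $A_0=1$. The product in (12) equals $\sum_j\binom Njp^j(1-p)^{N-j}A_j$, so it is at most $\max_jA_j$. Let $\tau$ be the first $j$ with $A_j>e^t$, with $\tau=\infty$ if there is none.

The indicator of $\{\tau\le j\}$ is symmetric in the $E_k$ and nondecreasing in each. Therefore, for $j<N$,
$$
\mathbb E\big[(A_{j+1}-A_j)\mathbf 1\{\tau\le j\}\big]=\mathbb E\big[E_1\cdots E_j\,(E_{j+1}-1)\,\mathbf 1\{\tau\le j\}\big]\ge0 .
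$$
The inequality follows by conditioning on all variables except $E_{j+1}$, since two nondecreasing functions of one variable have nonnegative covariance. Summing over $j$ gives
$$
e^t\,\mathbb P\{\tau\le N\}\le\mathbb E[A_\tau\mathbf 1\{\tau\le N\}]\le\mathbb EA_N=1 .
$$

**Proof of part (b):** Let $\mu^-=T_i^-(V)-y_i(V)$. We may assume that $\mu^->0$. Fix $\mu\in(0,\mu^-)$, and set
$$
U_p=1-p+pZ/\mu\qquad\text{and}\qquad\phi(p)=\mathbb E[1/U_p].
$$
By Fatou's lemma, $\phi$ is lower semicontinuous, so it has a minimizer $p$ on $[0,1]$. Write $U=U_p$ and $\phi=\phi(p)\le\phi(0)=1$.

For $U'\in\{U_0,U_1\}$ and $s\in(0,1/2]$, minimality gives
$$
0\ge\frac1s\,\mathbb E\Big[\frac1U-\frac1{(1-s)U+sU'}\Big]=\mathbb E\Big[\frac{U'-U}{U\,((1-s)U+sU')}\Big].
$$
The last integrand is at least $-2/U$, which is integrable. Letting $s\to0$, Fatou's lemma gives $\mathbb E[U'/U^2]\le\phi$. In other words,
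$$
\mathbb E[U^{-2}]\le\phi\qquad\text{and}\qquad\mathbb E[ZU^{-2}]\le\mu\phi .
$$

Define a law $Q$ by taking the measure with density $U^{-2}/\phi$ with respect to $P_i$, and placing any remaining mass at a point of $\mathcal S_i$ where $Z=0$. Then $\mathbb E_QZ\le\mu<\mu^-$, so $Q\notin\mathcal B_i(t)$. Consequently,
$$
\sqrt\phi=\mathbb E\big[U^{-1}/\sqrt\phi\big]\le1-h^2(Q,P_i)<1-t/N\le e^{-t/N}.
$$
In particular, $p>0$. By (12) and Markov's inequality applied to the reciprocal of the product, $\mathbb P\{\widehat\ell\le\mu\}\le e^t\phi^N\le e^{-t}$. Letting $\mu$ increase to $\mu^-$ completes the proof. ∎

### 4.2 Proof of Proposition 1

Suppose that $Y$ takes values in an interval of length $L$, and that $h^2(P,Q)\le\kappa$. Integrating $Y-\mathbb E_PY$ against the identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ for the densities gives
$$
|\mathbb E_PY-\mathbb E_QY|\le\sqrt{8\kappa\operatorname{Var}_P(Y)}+2\kappa L. \tag{13}
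$$
Throughout this proof we follow $\pi^*$ and omit it from the notation. Primes refer to the MDP $P^-$ from (2). Thus $V'$ is the value of $\pi^*$ in $P^-$, and $V'\preceq V_t^-\preceq V^*$. It suffices to bound $\Delta=V^*-V'$, whose entries lie in $[0,H]$.

**Part (a):** We have $\Delta=\mathbf Ge$, where $e=T(V')-T'(V')$. By (13),
$$
|e|\preceq\sqrt{8\kappa}\,(1+\gamma\,\mathrm{sd}(V'))+2H\kappa .
$$
Moreover, $V'=\gamma\mathbf PV'+\beta$ with $|\beta|\preceq1+|e|$. Fix $x$, and put $B=(\mathbf G|e|)(x)$ and $k=(\mathbf G\kappa)(x)$. Lemma 2 gives $B\le c(H\sqrt k+\sqrt{HkB}+Hk)$, and hence $B\le c'H(\sqrt k+k)$. This proves the claim if $k\le1$. Otherwise use $\Delta(x)\le H$.

**Part (b):** Now $\kappa=t/N$ is a scalar. We also have $\Delta=\mathbf G'e'$, where $e'=T(V^*)-T'(V^*)$. Let $v=V^*-(\min V^*)\mathbf 1$. Applying (13) with the variance taken under $P^-$ gives
$$
|e'|\preceq\sqrt{8\kappa}\,(1+\gamma\,\mathrm{sd}'(v))+2\kappa b .
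$$
The mean rewards and $(1-\gamma)\min V^*$ all lie in $[0,1]$, so $v=\gamma\mathbf P'v+\beta$ with $|\beta|\preceq1+|e'|$. For $B=\|\mathbf G'|e'|\|_\infty$, Lemma 2 gives $B\le c(H\sqrt{\kappa b}+\sqrt{H\kappa bB}+H\kappa b)$. Conclude as in part (a), with $\kappa b$ in place of $k$.

**Part (c):** Return to the vector $e$ from part (a). Since $V'=V^*-\Delta$, inequality (13) gives
$$
|e|\preceq\sqrt{8\kappa}\,(\sigma+\gamma\,\mathrm{sd}(\Delta))+2\kappa(b+\|\Delta\|_\infty).
$$
Let $B=\|\mathbf G|e|\|_\infty\ge\|\Delta\|_\infty$. Applying Lemma 2 to $\Delta=\gamma\mathbf P\Delta+e$ yields
$$
B\le\sqrt{8\kappa}\,\|\mathbf G\sigma\|_\infty+2\kappa Hb+\big(4\sqrt{\kappa H}+2\kappa H\big)B .
$$
The last coefficient is below $1/2$ when $\kappa H\le1/100$. ∎

### 4.3 Proof of Theorem 2

For $S\subseteq\mathcal I$ and $\omega\in\{1,2\}^{\mathcal I}$, define a doubled MDP $Q(S,\omega)$ as follows. If $i\in S$, both copies of $i$ have law $P_i^-$. If $i\notin S$, copy $\omega_i$ has law $P_i^+$ and the other copy has law $P_i^-$.

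Its optimal value at $x$ does not depend on $\omega$, and we denote it by $f(S)$. Note that
$$
f(\emptyset)\ge V^*_{P^+}(x)\qquad\text{and}\qquad f(\mathcal I)=V^*_{P^-}(x). \tag{14}
$$

**The learner loses a random quarter of the pairs.** Fix $S$, and draw $\omega$ uniformly. For $i\notin S$, let $F_{i,j}$ be the law of the $2N_i$ samples of this pair when $\omega_i=j$. The Hellinger affinity between $F_{i,1}$ and $F_{i,2}$ is at least $(1-\frac1{16N_i})^{2N_i}\ge7/8$. Their total variation distance is therefore at most $\sqrt{1-(7/8)^2}<1/2$. Hence there are probability laws $F_{i,0}$ and $F'_{i,j}$ such that
$$
F_{i,j}=\tfrac12F_{i,0}+\tfrac12F'_{i,j}\qquad\text{for }j=1,2 .
$$
Generate the data by tossing an independent fair coin for each $i\notin S$ to choose the mixture component. Call $i$ *erased* if its data come from $F_{i,0}$. Given the coins, the data and the internal randomness of the procedure, the labels $\omega_i$ of the erased pairs remain independent and uniform.

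Let $j_i$ be the copy of $i$ used by $\widehat\pi$, with $j_i=1$ if neither copy is used. Let $B$ be the set of erased pairs with $j_i\ne\omega_i$. By the preceding paragraph, $B$ contains each $i\notin S$ independently with probability $1/4$, whatever the procedure.

Whenever $\widehat\pi$ uses a pair in $S\cup B$, it uses the law $P_i^-$. Its behavior can therefore be reproduced by a policy in $Q(S\cup B,\omega)$. For $Q=Q(S,\omega)$, this gives
$$
V^*_Q(x)-V^{\widehat\pi}_Q(x)\ge f(S)-f(S\cup B). \tag{15}
$$

**Some quarter is valuable.** Let $S_0=\emptyset$, and form $S_{k+1}$ from $S_k$ by adding each remaining pair independently with probability $1/4$. Then
$$
\mathbb P\{S_J\ne\mathcal I\}\le d(3/4)^J\le1/2 .
$$
When $S_J=\mathcal I$, the $J$ increments $f(S_k)-f(S_{k+1})$ sum to $f(\emptyset)-f(\mathcal I)$. So there is a deterministic index $k<J$ such that
$$
\mathbb P\Big\{f(S_k)-f(S_{k+1})\ge\frac{f(\emptyset)-f(\mathcal I)}J\Big\}\ge\frac1{2J}.
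$$
Draw $S$ from the law of $S_k$. Then $(S,S\cup B)$ has the law of $(S_k,S_{k+1})$. By (14) and (15), inequality (5) holds on average over $(S,\omega)$, and hence for some choice of them. ∎

### 4.4 Proof of Corollary 1

Let $P^\pm$ be the optimizing MDPs in (2) with $t=1/64$. The triangle inequality gives $h^2(P_i^+,P_i^-)\le1/(16N_i)$. The MDP supplied by Theorem 2 belongs to $\mathfrak M(P)$, which proves the lower bound.

For the upper bound, fix $Q\in\mathfrak M(P)$ and run the planner with $t=\log(4d/\delta)$. Since $(1/8+\sqrt t)^2\le2t$, each ball with parameter $t$ around a law of $Q$ lies inside the corresponding ball $\mathcal B_i(2t)$ around $P_i$. Theorem 1 and comparison give $V_Q^{\widehat\pi}\succeq V_{2t}^-$ with probability at least $1-\delta$. Comparison also gives $V_Q^*\preceq V^+_{2t}$. ∎

### 4.5 Proof of Theorem 3

**Concentration.** Fix $i$ and $V$. The standard deviation of $R+\gamma V(X)$ is at most $\sigma_i+\gamma\,\mathrm{sd}_i(V-V^*)$. By Chebyshev's inequality, a block average deviates by more than $\varepsilon$ times this quantity with probability at most $1/9$. The median can do so only if at least $\lfloor K/2\rfloor\ge0.45K$ blocks do. By Hoeffding's inequality this has probability at most $e^{-0.22K}$, and so
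$$
\mathbb P\Big\{|\widehat M_i(V)-T_i(V)|>\varepsilon\big(\sigma_i+\gamma\,\mathrm{sd}_i(V-V^*)\big)\Big\}\le\frac\delta{4d}. \tag{16}
$$

The rest of the proof uses only (16), independence across pairs and the Lipschitz property. It is valid for any nonnegative vector $\sigma$ that satisfies (16), with $\Gamma$ defined from that vector.

In particular, it covers the estimator of [PW21] with $\sigma_i=\rho_i+\gamma\,\mathrm{sd}_i(V^*)$. There the reward average deviates by more than $\varepsilon\rho_i$ with probability at most $2e^{-9K/2}$, and we have $e^{-0.22K}+2e^{-9K/2}\le\delta/(4d)$.

Let $\Delta=\widetilde V-V^*$ and $e_i=\widehat M_i(\widetilde V)-T_i(\widetilde V)$. Apply Lemma 1 to each tail in (16), and apply (16) directly at $V^*$. With probability at least $1-\delta$, for all $i$,
$$
|e_i|\le\varepsilon\big(\sigma_i+\gamma\,\mathrm{sd}_i(\Delta)\big)\qquad\text{and}\qquad|\widehat M_i(V^*)-T_i(V^*)|\le\varepsilon\sigma_i. \tag{17}
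$$
We work on this event from now on.

**A self-bounding inequality.** Subtracting the two Bellman equations gives
$$
\Delta=\gamma\mathbf P^{\pi}\Delta+e^{\pi}+f^\pi\qquad\text{for }\pi\in\{\widetilde\pi,\pi^*\}, \tag{18}
$$
where $f^{\widetilde\pi}=-g^{\widetilde\pi}\preceq0$ and $f^{\pi^*}(x)=\widetilde V(x)-\widehat M_{x,\pi^*(x)}(\widetilde V)\ge0$. With both maxima taken over these two policies, define
$$
B=\max_\pi\|\mathbf G^\pi|e^\pi|\|_\infty\qquad\text{and}\qquad\Sigma=\max_\pi\|\mathbf G^\pi\sigma^\pi\|_\infty .
$$
The signs in (18) give $\mathbf G^{\pi^*}e^{\pi^*}\preceq\Delta\preceq\mathbf G^{\widetilde\pi}e^{\widetilde\pi}$, so $\|\Delta\|_\infty\le B$. Each $f^\pi$ has constant sign, so $\mathbf G^\pi|f^\pi|=|\Delta-\mathbf G^\pi e^\pi|\preceq2B\mathbf 1$. In particular, the regret $\mathcal E=\|V^*-V^{\widetilde\pi}\|_\infty$ satisfies
$$
\mathcal E\le2B. \tag{19}
$$
Apply Lemma 2 to (18), noting that $\mathbf G^\pi|e^\pi+f^\pi|\preceq3B\mathbf 1$. Together with (17), this gives $B\le\varepsilon\Sigma+\varepsilon\sqrt{6H\|\Delta\|_\infty B}$. By the AM–GM inequality,
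$$
B\le2\varepsilon\Sigma+6H\varepsilon^2\|\Delta\|_\infty. \tag{20}
$$

**Part (a):** If $N\ge109HK$, then $m\ge108H$ and $6H\varepsilon^2\le1/2$. Hence $B\le4\varepsilon\Sigma$. Definition (7) gives $16\varepsilon\Sigma\le\Gamma(16\varepsilon)+\mathcal E$. Using (19), we obtain $4B\le\Gamma(16\varepsilon)+2B$. Thus $B\le\Gamma(16\varepsilon)/2$, which proves (8).

**Part (b):** Contractivity and the second bound in (17) give $\|\Delta\|_\infty\le H\vartheta\varepsilon$. Substitute this and $\Sigma\le H\vartheta$ into (20), and then use (19). ∎

**Proof of the bound (11):** For any $\pi$, we have $V^*=\gamma\mathbf P^\pi V^*+r^\pi+g^\pi$, where $r$ is the mean reward. Also $\|V^*\|_\infty\le Hr_{\max}$ and $\mathbf G^\pi|r^\pi+g^\pi|\preceq3Hr_{\max}\mathbf 1$. The claim follows from Lemma 2 and $\sigma_i\le\varrho+\gamma\,\mathrm{sd}_i(V^*)$. ∎

### 4.6 Proof of Corollary 2

Since $h^2$ is at most the total variation distance, we have $h^2(P_i^+,P_i)\le1/(16N)$. The bonus has mean $\sigma_i/(4\sqrt N)$, so $\|V^*_{P^+}-V^*\|_\infty=\Gamma(1/(4\sqrt N))$. The lower bound follows from Theorem 2 with $P^-=P$.

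For the upper bound, let the data come from any $Q$ in the class. The bonus has mean at most $\varepsilon\sigma_i$ and standard deviation at most $\sigma_i$. Hence (16) holds for the operator $T$ and value $V^*$ of the exact doubling of $P$, with $3\sigma$ in place of $\sigma$. The preceding proof gives $\|V^*-V_P^{\widetilde\pi}\|_\infty\le\Gamma(48\varepsilon)$ with probability at least $1-\delta$. Finally, $V_Q^{\widetilde\pi}\succeq V_P^{\widetilde\pi}$, $V_Q^*\preceq V^*_{P^+}$, and $\Gamma$ is nondecreasing. ∎

### 4.7 Proof of Theorem 4

Let $n=\lfloor D/5\rfloor$ and $\ell=\log(n/(8\delta))$, so that $\frac13\log(D/\delta)\le\ell\le\log(D/\delta)$. We use $n$ disjoint copies of a small MDP, padded with absorbing states of reward zero. In each copy, an independent uniform label $\omega\in\{1,2\}$ specifies the optimal action.

In both constructions below, the Bayes error for one label is at least $e^{-\ell}/4=2\delta/n$. The posterior factorizes over copies. Any procedure therefore chooses a wrong action in some copy with probability at least $1-(1-2\delta/n)^n>\delta$. It remains to compute the cost of a wrong action.

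**The first term.** Take a single absorbing state with two actions. The rewards are Gaussian with variance $\vartheta^2$. Action $\omega$ has mean $\vartheta\sqrt{\ell/N}$, and the other action has mean zero. The KL divergence between the two data laws is $\ell$, so the Bretagnolle–Huber inequality gives Bayes error at least $e^{-\ell}/4$. A wrong action costs $H\vartheta\sqrt{\ell/N}$.

**The second term.** Put $q=\ell/(4N)\le1/4$. If $Hq<1$, the first construction already proves the theorem, so assume that $Hq\ge1$. Take five states $x,y_1,y_2,z_+,z_-$ with the following dynamics.

- At $x$, action $a\in\{1,2\}$ leads to $y_a$.
- State $y_a$ stays in place with probability $1-q$. Otherwise it moves to $z_+$ if $a=\omega$, and to $z_-$ if $a\ne\omega$.
- Both $z_+$ and $z_-$ lead to $x$.

All rewards are zero, except for the reward $-\Lambda$ at $z_-$, where $\Lambda=H\vartheta\sqrt q$.

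Let $\beta=\gamma Hq/(1+\gamma Hq)\ge1/3$. The optimal value is zero at $x$, $y_\omega$ and $z_+$. It equals $-\Lambda$ at $z_-$ and $-\beta\Lambda$ at the wrong state $y_a$. Only this last state has nonzero $\sigma$, and there
$$
\sigma\le\gamma\sqrt q\,(1-\beta)\Lambda\le\frac{\Lambda}{H\sqrt q}=\vartheta .
$$

With probability $(1-q)^{2N}\ge e^{-\ell}$, no exit from $y_1$ or $y_2$ is observed, and the data then carry no information about $\omega$. The Bayes error is thus at least $e^{-\ell}/2$. A wrong policy pays $\Lambda$ on every cycle, so its regret at $x$ is
$$
\frac{\gamma\beta\Lambda}{1-\gamma^2\beta}\ge\frac{\Lambda/6}{4/(Hq)}=\frac{H^2\vartheta q^{3/2}}{24}.
$$
Here we used $1-\gamma^2\beta\le2/H+(1-\beta)\le4/(Hq)$. When $Hq\ge1$, this regret has the claimed order. ∎

## 5 Discussion

We have shown that the local difficulty of policy optimization is a robust-control quantity, namely the change in optimal value when each law moves by an amount that its own samples cannot detect. Variance and span bounds are estimates of this quantity. When only variances are controlled, the median-of-means method is minimax optimal, and control is harder than value estimation exactly when $N\ll H\log(D/\delta)$.

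Corollary 1 leaves logarithmic gaps, and we do not know whether the factor $J$ is needed. Its neighborhoods contain two copies of each action, so it does not describe the savings available when the optimal actions are well separated from all others. The lower bounds also concern deterministic stationary policies. A policy that continues to learn after deployment may do better.

Finally, our upper bounds use independence across pairs, which fails when the sample sizes are chosen adaptively. It would be interesting to know whether the width also governs learning from an exploring trajectory, and whether minimizing it over the sample sizes $N_i$ gives an optimal way to allocate a simulation budget.
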